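# THE MINIMAX REGRET OF STOCHASTIC SCHEDULING WITH ORDER CONSTRAINTS AND ARBITRARILY MANY JOBS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dose escalation, markdown pricing and stratified adaptive testing lead to the same design problem. A machine works through totally ordered jobs, cannot return to a job it has passed, and does not know the parameter governing the rewards. We consider regular Markov models whose job characteristics span a linear space of dimension $d$. For every such model and every horizon $N$ we determine the minimax regret, up to a factor of order $d^2\log^2(dN)$ and an additive constant. The factor does not depend on the number of jobs, and the parameter set is arbitrary. The answer is a deterministic max–min ratio of reward gaps to information numbers. It is attained by staying on each job for as long as that job is affordable. For independent observations the result extends to a continuum of jobs.

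We give three consequences for normal observations. Unimodal, uniformly analytic rewards have minimax regret at most $N^{2/3}$ up to logarithms, and this is sharp. Bounded analytic rewards on a disc, with no shape restriction, have regret $N\exp\{-(c+o(1))\sqrt{\log N}\}$ with an explicit $c$. Finally, every semialgebraic model of finite dimension has a regret exponent. The exponent is rational if the jobs are finitely many or unconstrained, but it can be irrational for an ordered continuum.

*Key words and phrases.* Irreversible bandits, order constraints, minimax regret, Markov chains, Kullback–Leibler number, sequential design.

## 1. Introduction

A machine has $N$ units of time to divide among $J$ jobs. Each job is a Markov chain that moves and pays rewards only while it is being processed. All the transition laws depend on one unknown parameter $\theta\in\Theta$. The jobs are ordered, and a job that has been passed is lost. Thus the job $\phi_t$ processed at step $t$ must satisfy

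$$\phi_t\preceq\phi_{t+1},\qquad 1\le t<N. \tag{1.1}$$

Hu and Wei (1989) and Fuh and Hu (2000) studied this problem when $J$ and $\theta$ are fixed, $N\to\infty$, and every job carries enough information to decide whether to leave it. The regret then grows at most like $\log N$.

Behind their work lies a broader question: how much must be lost, in a given model and over a given horizon, when decisions cannot be undone? The question matters most when the jobs are doses, prices or discrimination levels of test items. Such jobs are numerous or form a continuum, neighboring jobs are almost indistinguishable, and the regret can be a power of $N$. Rates are known for several particular classes, each by its own argument.

We show that one formula answers the question for all regular models of finite dimension. Let $\Delta_j(\theta)$ be the amount by which the mean reward of job $j$ falls short of the best mean reward. Let $I_j(\theta,\theta')$ measure the information that one step of job $j$ carries for distinguishing $\theta$ from $\theta'$. Put

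$$V_N=\sup_{\theta_1,\dots,\theta_J\in\Theta}\ \min_{i\preceq j}\ \frac{\Delta_i(\theta_i)}{N^{-1}+I_i(\theta_i,\theta_j)}. \tag{1.2}$$

Suppose the model has dimension at most $d$ and satisfies the regularity conditions of Section 2.4. Theorems 1 and 2 show that the minimax regret $R_N^*$ satisfies

$$\frac{V_N-1}{C\Lambda^2}\ \le\ R_N^*\ \le\ C\,(1+\Lambda^2V_N),\qquad \Lambda=d\log(dN), \tag{1.3}$$

for all $N\ge3$. The constant $C$ depends only on two regularity constants. No convexity, monotonicity or identifiability is assumed.

The main point of (1.3) is that $J$ does not appear in the factor. Formula (1.2) involves one parameter value for each job, so a direct argument loses a power of $J$ and says nothing about a continuum. We show that under a total order all but $O(\Lambda)$ of these values can be discarded. For general partial orders (1.3) is false.

Finding a regret rate thus becomes a deterministic problem. We solve it in three settings with normal observations and jobs on the real line.

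1. For any uniformly analytic class of unimodal reward functions, the regret is at most $N^{2/3}$ up to logarithms. Two linear functions already force this rate.
2. For all reward functions on $[0,1]$ that are analytic and bounded by one in the disc of radius $\rho>1$, the regret is $N\exp\{-(\tfrac12\log\rho\,\log N)^{1/2}\}$ up to logarithms.
3. In semialgebraic models of finite dimension, $\log(1+R_N^*)/\log N$ converges. The limit is rational if there are finitely many jobs or no order constraint. We construct a polynomial model with an ordered continuum of jobs in which it is irrational.

Section 2 gives the model and discusses earlier work. Section 3 proves the lower bound, and Section 4 constructs the strategy. Section 5 contains the examples. The irrational exponent is computed in the Appendix.

## 2. The model

### 2.1. Formulation as a bandit problem

The relation $\preceq$ on $\{1,\dots,J\}$ is reflexive and transitive, and any two jobs are comparable. Ties are allowed, and tied jobs may be alternated freely. Without ties we have the constraint of Fuh and Hu (2000). With ties we have the ordered groups of Chan, Fuh and Hu (2007). When all jobs are tied we have an ordinary bandit with dependent arms. We number the jobs so that $i\le k$ implies $i\preceq k$.

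Job $j$ starts in a known state and has transition density $p_j(s,y;\theta)$ with respect to a fixed measure, written $dy$. Different jobs evolve independently. Let $\mathscr F_t$ be generated by the first $t$ observations and an independent randomization. A strategy is a sequence $\phi=\{\phi_t\}$ that satisfies (1.1) and has $\phi_{t+1}$ measurable with respect to $\mathscr F_t$. It may depend on $N$, start anywhere and skip jobs.

### 2.2. Optimality criterion

Let $\mu_j(\theta)$ be the stationary mean reward of job $j$, and let $\Delta_j(\theta)=\max_i\mu_i(\theta)-\mu_j(\theta)$ be its gap. As in equation (2.4) of Fuh and Hu (2000), the regret is the expected sum of the gaps:

$$R_N(\theta)=E_\theta\sum_{t=1}^N\Delta_{\phi_t}(\theta),\qquad R_N^*=\inf_\phi\sup_{\theta\in\Theta}R_N(\theta). \tag{2.1}$$

For independent observations, $R_N(\theta)$ is exactly the expected shortfall in total reward. The proofs of Theorems 1 and 2 use $\Delta_j\ge0$, but they do not use the fact that some gap is zero.

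### 2.3. Ladders

Let $\eta_j(\theta)$ be a vector in a Euclidean space describing the law of job $j$, such as its mean or its transition matrix. Put

$$I_j(\theta,\theta')=|\eta_j(\theta)-\eta_j(\theta')|^2 .$$

Assumption A2 below makes $I_j$ equivalent to the Kullback–Leibler number.

A *ladder* assigns a parameter value $\theta_i$, called a *witness*, to each job $i$. Its *value* is $\min_i\Delta_i(\theta_i)/c_i$, where

$$c_i=N^{-1}+\max_{j:\,i\preceq j}I_i(\theta_i,\theta_j). \tag{2.2}$$

Thus $V_N$ is the supremum of the values of all ladders.

Consider a ladder of value $v$. It takes about $1/c_i$ steps on job $i$ either to use up the horizon or to separate $\theta_i$ from a later witness. Under $\theta_i$ these steps cost at least $v$. No condition is placed on what job $i$ reveals about the witnesses of strictly earlier jobs, because that information comes too late. This is the only way in which the order enters (1.2).

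### 2.4. Assumptions

**A1.** We have $|\eta_j(\theta)|\le1$ and $0\le\Delta_j(\theta)\le1$. The arrays $(\eta_j(\theta),\Delta_j(\theta))_{j\le J}$, $\theta\in\Theta$, span a linear space of dimension at most $d$.

**A2.** There are $L\ge1$ and an integer $m\ge1$ such that, for all $j,\theta,\theta'$ and every state $y_0$,

$$\int\frac{p_j(y_0,y;\theta')^2}{p_j(y_0,y;\theta)}\,dy\le \exp\{L\,I_j(\theta,\theta')\}, \tag{2.3}$$

$$\int\prod_{t=1}^m\{p_j(y_{t-1},y_t;\theta)\,p_j(y_{t-1},y_t;\theta')\}^{1/2}\,dy_1\cdots dy_m\le \exp\{-I_j(\theta,\theta')/L\}. \tag{2.4}$$

Condition (2.3) is understood to include mutual absolute continuity. By Jensen's inequality, the stationary Kullback–Leibler number of job $j$ lies between $2I_j/(mL)$ and $LI_j$. Using it in (1.2) therefore changes $V_N$ by a bounded factor. Rescaling $\eta$ or $\Delta$ has the same effect, so in examples we allow any fixed bounds in A1.

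Assumption A1 does not require the model to be linear in $\theta$. It holds, for example, when job $j$ corresponds to a dose $x_j$ and $\eta_j(\theta)$ and $\mu_j(\theta)$ are bounded polynomials of fixed degree in $x_j$. The coefficients may be arbitrary functions of $\theta$.

Assumption A2 holds with $m=1$ for independent normal vectors with mean $\eta_j(\theta)$ and identity covariance. The two integrals then equal $e^{I_j}$ and $e^{-I_j/8}$.

It also holds for irreducible chains on $m$ states whose possible transitions do not depend on $\theta$ and have probability at least $p_0>0$. This includes the up-and-down chains in the adaptive test of Fuh and Hu. Take $\eta_j$ to be the transition matrix divided by $\sqrt m$. Then (2.3) holds with $L=m/p_0$. For (2.4), note that some transition probability differs under $\theta$ and $\theta'$ by at least $(I_j/m)^{1/2}$. Its starting state is reached from $y_0$ by a path of fewer than $m$ steps, which has probability at least $p_0^m$ under both values. The two $m$-step laws are therefore at total variation distance $\delta\ge\frac12p_0^m(I_j/m)^{1/2}$. The integral in (2.4) is at most $(1-\delta^2)^{1/2}$, so A2 holds with $L$ depending only on $m$ and $p_0$.

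We shall use the following coordinates. We may suppose that the dimension in A1 is exactly $d$. Choose $d$ of the arrays whose determinant, in any fixed basis, has absolute value at least half the supremum. By Cramer's rule, every array is a combination of these with coefficients in $[-2,2]$. Identify $\theta$ with its vector of coefficients; by (2.3), values with the same array have the same laws. Then

$$\eta_j(\theta)=A_j\theta,\quad \Delta_j(\theta)=b_j^{\top}\theta,\qquad |\theta|\le2\sqrt d,\quad \|A_j\|\le\sqrt d,\quad |b_j|\le\sqrt d. \tag{2.5}$$

### 2.5. Related literature

The logarithmic theory begins with Lai and Robbins (1985). Order constraints were treated by Hu and Wei (1989), Fuh and Hu (2000) and Chan, Fuh and Hu (2006, 2007), for fixed $J$ and under positive information conditions. Those papers identify the coefficient of $\log N$, which (1.3) is too coarse to detect.

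For a continuum, Chen (2021) and Jia, Li and Ravi (2021) obtained the rate $N^{3/4}$, up to logarithms, for unimodal Lipschitz rewards. They showed that the regret of the Lipschitz class is linear without unimodality. Jia, Li and Ravi (2021) also gave the upper bound $N^{5/7}$ for twice differentiable unimodal rewards. For parametric demand families with crossing number $k$, Jia, Li and Ravi (2023) obtained $\log^2N$ when $k=0$ and $N^{k/(k+1)}$, up to logarithms, when $k\ge1$. Their lower bounds hold for particular families. Simchi-Levi and Xu (2019) treated the related constraint of a switching budget. Formula (1.2) applies to each individual model satisfying A1 and A2. It does not cover Lipschitz or Hölder classes, whose effective dimension is a power of $N$.

Without order constraints, the closest general result is the decision–estimation coefficient of Foster, Kakade, Qian and Rakhlin (2021) and Foster, Golowich and Han (2023). That theory assumes that every action remains available. Our lower bound, like that of the latter paper, uses a reference law outside the model.

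Several tools are borrowed.

- The coordinates (2.5) are the barycentric spanner of Awerbuch and Kleinberg (2008).
- The summation of confidence widths follows Abbasi-Yadkori, Pál and Szepesvári (2011) and Russo and Van Roy (2013).
- The backward selection in Lemma 2 resembles the row sampling for sliding windows of Braverman et al. (2020).
- Comparing a gap with a squared confidence width occurs in the regret balancing of Abbasi-Yadkori, Pacchiano and Phan (2020).
- Caution in advancing is the principle behind the policies of Jia, Li and Ravi (2023).

## 3. A lower bound for the regret

**Theorem 1.** *Assume* A1 *and* A2. *For every $J$, every $N\ge3$ and every strategy,*

$$\sup_{\theta\in\Theta}R_N(\theta)\ge\frac{V_N-1}{100\,e^L\Lambda^2}. \tag{3.1}$$

**Remark.** The comparability of all jobs is essential. Let $B\ge2$ and $\Theta=\{1/B,2/B,\dots,1\}$. Let the jobs be the pairs $(a,x)$ of distinct points of $\Theta$, with $(a,x)\preceq(a',x')$ exactly when $a=a'$. Job $(a,x)$ yields a normal vector with mean $(-(x-\theta)^2,\theta)$ and identity covariance, whose first coordinate is the reward. The dimension is bounded, and the ladder $\theta_{(a,x)}=a$ has value of order $N/B^2$.

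Now choose $a$ uniformly at random, and always use the available $x$ nearest to the average $\hat\theta$ of the second coordinates. The gap is at most $2B^{-2}1_{\{a=\theta\}}+8(\hat\theta-\theta)^2$, so the regret is $O(N/B^3+\log N)$. For $B=\lceil N^{1/3}\rceil$ this is $O(\log N)$, whereas $V_N$ is at least of order $N^{1/3}$.

The proof of Theorem 1 rests on two lemmas. Given $\theta_1,\dots,\theta_J$, let $Q$ be the law under which job $i$ evolves with parameter $\theta_i$.

**Lemma 1.** *Let $\sigma\le N$ be a stopping time such that $\sum_{t\le\sigma}I_{\phi_t}(\theta_{\phi_t},\theta)\le1$ always. If $0\le Z\le1$ is $\mathscr F_\sigma$-measurable, then*

$$E_\theta Z\ge e^{-L}(E_QZ)^2 .$$

*Proof.* Let $H_t$ be the density of $Q$ with respect to $P_\theta$ on $\mathscr F_t$. By (2.3),

$$H_t^2\exp\Big\{-L\sum_{s\le t}I_{\phi_s}(\theta_{\phi_s},\theta)\Big\}$$

is a $P_\theta$-supermartingale. Hence $E_\theta H_\sigma^2\le e^L$. By the Cauchy–Schwarz inequality,

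$$(E_QZ)^2=(E_\theta H_\sigma Z)^2\le e^LE_\theta Z^2\le e^LE_\theta Z.\qquad\square$$

The next lemma replaces the $J$ witnesses by a few. Each job is served only by its own witness and by witnesses of jobs that come after it in the numbering.

**Lemma 2.** *Let $(\theta_i)$ be a ladder and let $\kappa\ge1$. There is a set $W$ of $K$ jobs such that*

$$\Delta_i(\theta_i)\le\kappa\Big\{N^{-1}+\sum_{k\in W,\ k\ge i}\Delta_i(\theta_k)\Big\}\qquad\text{for every } i, \tag{3.2}$$

*and*

$$(1+\kappa^2)^K\le(1+4dKN^2)^d,\qquad K\le10\Lambda. \tag{3.3}$$

*Proof.* Use the coordinates (2.5). Start with $W=\varnothing$ and $M=(dN^2)^{-1}\mathrm{Id}$, and examine the jobs in the order $J,J-1,\dots,1$. If $\theta_i^\top M^{-1}\theta_i>\kappa^2$, add $i$ to $W$ and add $\theta_i\theta_i^\top$ to $M$.

If $i$ is added, (3.2) is immediate. Otherwise, with the matrix $M$ current when $i$ is examined,

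$$\Delta_i(\theta_i)=b_i^\top\theta_i\le\kappa\,(b_i^\top Mb_i)^{1/2}\le\kappa\Big\{N^{-2}+\sum_{k\in W,\ k>i}\Delta_i(\theta_k)^2\Big\}^{1/2}.$$

This gives (3.2), because the gaps are nonnegative.

Each addition multiplies $\det M$ by more than $1+\kappa^2$, and the final trace is at most $N^{-2}+4dK$. The inequality between the arithmetic and geometric means gives the first part of (3.3).

With $y=K/d$, it follows that $2^y\le4d^2N^2(1+y)$. Since $1+y\le2^{y/2}$ for $y\ge6$, we obtain $y\le\max\{6,4\log_2(2dN)\}\le10\log(dN)$. □

*Proof of Theorem 1.* We may assume that $V_N>1$. Fix a ladder of value $v>1$, and take $W$ from Lemma 2 with $\kappa=1$. Since $\Delta_i(\theta_i)\ge vc_i$ and $c_i\ge N^{-1}$,

$$\sum_{k\in W:\ i\preceq k}\Delta_i(\theta_k)\ge(v-1)c_i\qquad\text{for every } i. \tag{3.4}$$

Let $\tau$ be the first $t$ for which $c_{\phi_1}+\dots+c_{\phi_t}\ge1$. Then $\tau\le N$. For $k\in W$ put

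$$Y_k=\sum_{t\le\tau}1_{\{\phi_t\preceq k\}}\Delta_{\phi_t}(\theta_k),\qquad Z_k=\min\{1,\,Y_k/(v-1)\}.$$

By (3.4), $\sum_kY_k\ge v-1$, and so $\sum_kZ_k\ge1$. Hence $E_QZ_k\ge1/K$ for some $k\in W$. Fix this $k$, and define

$$\sigma=\min\{t\ge0:\ \tau=t+1\ \text{ or }\ \phi_{t+1}\not\preceq k\}.$$

This is a stopping time, since $\phi_{t+1}$ is $\mathscr F_t$-measurable. Once $\phi_t\not\preceq k$, the same holds at all later steps by (1.1). Thus $Z_k$ is a function of $\phi_1,\dots,\phi_{\sigma+1}$ and is $\mathscr F_\sigma$-measurable.

For $t\le\sigma$ we have $\phi_t\preceq k$ and $t<\tau$. By (2.2),

$$\sum_{t\le\sigma}I_{\phi_t}(\theta_{\phi_t},\theta_k)\le\sum_{t<\tau}c_{\phi_t}<1.$$

Lemma 1 now gives

$$R_N(\theta_k)\ge(v-1)E_{\theta_k}Z_k\ge(v-1)e^{-L}K^{-2}.$$

Use $K\le10\Lambda$ and take the supremum over ladders. □

## 4. Construction of nearly minimax strategies

The strategy of Fuh and Hu leaves a job as soon as a test rejects its optimality. For the minimax criterion this can be too early, because an inferior job may be the last source of information needed later. Our strategy stays for as long as the possible loss is justified by the information to be gained.

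For a finite nonempty set $S\subset\Theta$, let $D_j(S)=\max_{\lambda,\lambda'\in S}I_j(\lambda,\lambda')$. Call job $j$ *affordable for $S$* if

$$\max_{\lambda\in S}\Delta_j(\lambda)\le V_N\{N^{-1}+D_j(S)\}. \tag{4.1}$$

In the coordinates (2.5), let $S_1$ be a maximal subset of $\Theta$ whose points are more than $1/(N\sqrt d)$ apart. Comparing volumes gives $|S_1|\le(1+4dN)^d$. Put $\beta=2\log(N^2|S_1|)$.

Divide time into $n=\lceil N/m\rceil$ periods of $m$ steps, the last possibly shorter. Let $\ell_r(\lambda)$ be the log likelihood of the observations in the first $r$ periods. In period $r$ the strategy does the following.

1. Among the jobs that (1.1) permits and that are affordable for $S_r$, it selects the one with the smallest number. It processes this job, $j_r$, throughout the period.
2. If $r<n$, it sets
$$S_{r+1}=\Big\{\lambda\in S_r:\ \ell_r(\lambda)\ge\max_{\lambda'\in S_r}\ell_r(\lambda')-\beta\Big\}.$$

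**Theorem 2.** *Assume* A1 *and* A2, *and let $N\ge3$.*

(i) *A permitted affordable job exists in every period.*

(ii) *There is a constant $C$, depending only on $L$ and $m$, such that*

$$\sup_{\theta\in\Theta}R_N(\theta)\le C(1+\Lambda^2V_N). \tag{4.2}$$

**Remark.** The strategy looks ahead only through the single number $V_N$. We make no claim about computational efficiency, or that the factor $\Lambda^2$ is the best possible.

*Proof.* (i) Suppose that the first failure occurs in period $r^*$. For each job $i$, let $r(i)$ be the first period $r<r^*$ for which $j_r\not\preceq i$. If there is none, let $r(i)=r^*$.

Job $i$ was permitted in period $r(i)$. In that period, either a job with a larger number was selected or no job could be selected. Hence $i$ was not affordable for $S_{r(i)}$. Let $\theta_i$ maximize $\Delta_i$ over $S_{r(i)}$.

If $i\preceq j$, then $r(i)\le r(j)$, and so $\theta_j\in S_{r(j)}\subset S_{r(i)}$. Therefore

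$$\Delta_i(\theta_i)>V_N\{N^{-1}+I_i(\theta_i,\theta_j)\}\qquad\text{whenever } i\preceq j.$$

This ladder has value greater than $V_N$, which is impossible.

(ii) Fix $\theta$, and choose $\lambda_0\in S_1$ within $1/(N\sqrt d)$ of it. By (2.5), for every $j$,

$$|\Delta_j(\theta)-\Delta_j(\lambda_0)|\le N^{-1},\qquad I_j(\theta,\lambda_0)\le N^{-2}. \tag{4.3}$$

Let $G$ be the event that, for all $\lambda\in S_1$ and all $r<n$,

$$\frac{\ell_r(\lambda)-\ell_r(\lambda_0)}2+\frac1L\sum_{q\le r}I_{j_q}(\lambda,\lambda_0)\le\frac\beta2. \tag{4.4}$$

By (2.4), the exponential of the left side is a $P_{\lambda_0}$-supermartingale in $r$ that starts at one. The maximal inequality gives

$$P_{\lambda_0}(G^c)\le|S_1|e^{-\beta/2}=N^{-2}.$$

Apply Lemma 1 at $\lambda_0$, with $Q=P_\theta$ and $\sigma=N$. In view of (4.3), it gives $P_\theta(G^c)\le e^{L/2}/N$. Thus $G^c$ contributes at most $e^{L/2}$ to the regret.

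On $G$, inequality (4.4) shows that $\lambda_0$ is never removed. Every $\lambda\in S_r$ then satisfies $\ell_{r-1}(\lambda)-\ell_{r-1}(\lambda_0)\ge-\beta$. Using (4.4) again,

$$\sum_{q<r}I_{j_q}(\lambda,\lambda_0)\le L\beta. \tag{4.5}$$

Define

$$M_r=d^{-1}\mathrm{Id}+\sum_{q<r}A_{j_q}^\top A_{j_q},\qquad u_r=\|A_{j_r}M_r^{-1/2}\|^2,\qquad B=16+4L\beta.$$

By (2.5) and (4.5), $(\lambda-\lambda')^\top M_r(\lambda-\lambda')\le B$ for $\lambda,\lambda'\in S_r$. Since also $I_j\le4$,

$$D_{j_r}(S_r)\le B\min(1,u_r)\le2B\log(1+u_r).$$

Moreover, $\det M_{r+1}\ge(1+u_r)\det M_r$ and $\|M_{n+1}\|\le d^{-1}+Nd$. Consequently,

$$\sum_{r\le n}D_{j_r}(S_r)\le2Bd\log(1+Nd^2). \tag{4.6}$$

Since $\lambda_0\in S_r$, inequalities (4.1), (4.3) and (4.6) show that on $G$

$$\sum_{t\le N}\Delta_{\phi_t}(\theta)\le1+V_N\{1+2mBd\log(1+Nd^2)\}.$$

Because $B=O(L\Lambda)$, this proves (4.2). □

The two theorems also describe which regret functions can be attained. For $\gamma:\Theta\to[1,\infty)$, let $V_N^\gamma$ be (1.2) with $\Delta_i(\theta_i)$ replaced by $\Delta_i(\theta_i)/\gamma(\theta_i)$.

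**Corollary 1.** *Assume* A1 *and* A2. *If some strategy has $R_N(\theta)\le\gamma(\theta)$ for all $\theta$, then $V_N^\gamma\le C\Lambda^2$. Conversely, some strategy has $R_N(\theta)\le C(1+\Lambda^2V_N^\gamma)\gamma(\theta)$ for all $\theta$.*

*Proof.* Apply Theorems 1 and 2 to the gaps $\Delta_j/\gamma$. These satisfy A1 with dimension at most $2d$. □

For infinitely many jobs, a ladder is a map $x\mapsto\theta_x$, and the minimum in (1.2) becomes an infimum.

**Corollary 2.** *Let the jobs form a compact set $X\subset\mathbb R$, either with its usual order or with no constraint, and let the observations be independent. Assume* A1 *and* A2. *Suppose that $\eta_x(\theta)$, $\Delta_x(\theta)$ and the law of job $x$, in total variation, are continuous in $x$ uniformly in $\theta$. Then* (1.3) *holds.*

*Proof.* Fix $N$. Choose a finite set $X_\delta\subset X$ containing $\min X$, such that each $x\in X$ is within $\delta$ of the largest point $\pi(x)\le x$ of $X_\delta$. Keep the original gaps on $X_\delta$.

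Restricting a ladder to $X_\delta$ does not lower its value. Extending a ladder from $X_\delta$ by $\theta_x=\theta_{\pi(x)}$ lowers its value by $o(1)$ as $\delta\to0$, uniformly over ladders.

Every strategy on $X_\delta$ is a strategy on $X$. Every strategy on $X$ can be imitated on $X_\delta$ by processing $\pi(x)$ in place of $x$. This changes the regret by $o(1)$, uniformly in $\theta$ and in the strategy.

Hence $V_N$ and $R_N^*$ for $X_\delta$ converge to their values for $X$. The constants in (1.3) do not depend on $\delta$. □

## 5. Examples

Throughout this section, job $x$ yields independent normal observations with identity covariance. The reward is the first coordinate, and $I_x$ is the squared distance between the means. The symbol $\asymp$ denotes equality up to factors that do not depend on $N$.

In the first two examples, $X=[0,1]$ has its usual order and the observations are scalar, with unknown mean function $f\in\mathcal F$. Call $\mathcal F$ *uniformly analytic* if its members extend holomorphically, with a common bound, to one complex neighborhood of $[0,1]$. Such a class is uniformly Lipschitz. Every bounded class of polynomials of fixed degree is uniformly analytic.

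For a uniformly analytic class,

$$\frac{1+V_N}{C\log^4N}\le1+R_N^*\le C(1+V_N)\log^4N. \tag{5.1}$$

Indeed, by Bernstein's theorem each $f$ is within $N^{-2}$ of a polynomial of degree $O(\log N)$ [Trefethen (2013), Chapter 8]. Replacing $f$ by this polynomial changes the law of the whole experiment by at most $N^{-3/2}$ in total variation. It therefore changes the regret by $O(1)$, and it changes $1+V_N$ by a bounded factor. Now apply Corollary 2 with $d=O(\log N)$.

**Theorem 3.** *Let $\mathcal F$ be a uniformly analytic class of unimodal functions. Then $V_N=O(N^{2/3})$. If $\mathcal F$ contains $x\mapsto cx$ and $x\mapsto-cx$ for some $c>0$, then $V_N\asymp N^{2/3}$. In that case $R_N^*$ equals $N^{2/3}$ up to logarithmic factors.*

*Proof.* Let $(f_x)$ be a ladder of value $v>0$, let $B$ bound the gaps, and put $\delta=(B/v)^{1/2}$. Then

$$|f_x(y)-f_y(y)|\le\delta\qquad\text{for } y\le x.$$

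Fix a mode of each $f_x$. It differs from $x$, because $\Delta_x(f_x)>0$. Call $x$ rising if the mode lies to its right, and falling otherwise. The point $0$ is rising and the point $1$ is falling. By bisection, there are arbitrarily close points $x<x'$ with $x$ rising and $x'$ falling.

Let $y<x'$ be the mode of $f_{x'}$. If $y\le x$, then

$$f_{x'}(y)\le f_x(y)+2\delta\le f_x(x)+2\delta\le f_{x'}(x)+3\delta.$$

Whether or not $y\le x$, the Lipschitz bound gives $\Delta_{x'}(f_{x'})\le3\delta+O(x'-x)$. Hence $v/N\le3\delta$, that is, $v=O(N^{2/3})$.

For the converse, put $h=N^{-1/3}$. Use the increasing linear function as the witness for $x<h$, and the decreasing one for $x\ge h$. The value of this ladder is at least

$$\min\Big\{\frac{c(1-h)}{N^{-1}+4c^2h^2},\ cNh\Big\}\asymp N^{2/3}.\qquad\square$$

Without unimodality, the Lipschitz class has linear regret. Analytic rewards allow sublinear regret, though by less than any power of $N$.

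**Theorem 4.** *Let $\rho>1$. Let $\mathcal F$ consist of all functions that are holomorphic and bounded by one in $|z|<\rho$ and real on the real axis. Then*

$$V_N\asymp N\exp\Big\{-\sqrt{\tfrac12\log\rho\,\log N}\Big\},\qquad R_N^*=N\exp\Big\{-\sqrt{\tfrac12\log\rho\,\log N}+O(\log\log N)\Big\}.$$

*Proof.* Put $\nu=\{\log N/(2\log\rho)\}^{1/2}$ and $\varepsilon_N=\rho^{-\nu}$, so that $\varepsilon_N^\nu=N^{-1/2}$. By (5.1), it suffices to show that $V_N\asymp N\varepsilon_N$ for large $N$.

For the lower bound, let $n=\lceil\nu\rceil$, $\varepsilon=\rho^{-n}$ and $c=1/\{2\rho(2+\rho)\}$. The functions

$$f(x)=-cx(1+\varepsilon-x),\qquad g(x)=f(x)+\tfrac12(x/\rho)^n$$

belong to $\mathcal F$. For $x\ge\varepsilon$ we have $\Delta_x(f)\ge c\varepsilon$. For $x<\varepsilon$ we have

$$\Delta_x(g)\ge g(1)-g(x)\ge\varepsilon/4,\qquad I_x(f,g)\le\varepsilon^{2n}\le N^{-1}.$$

The ladder equal to $g$ on $[0,\varepsilon)$ and to $f$ on $[\varepsilon,1]$ therefore has value at least $\min(c,\frac18)N\varepsilon$.

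For the upper bound, let $C_1$ be a Lipschitz constant for $\mathcal F$. Let $\varepsilon=K\varepsilon_N$, where $K\ge4eC_1$ is a constant, and suppose that a ladder $(f_x)$ has value at least $N\varepsilon$. Let $x^*$ maximize $f_1$, and put

$$h=\varepsilon/(2C_1),\qquad x=\min(1,x^*+h),\qquad g=f_x-f_1.$$

Then $\Delta_x(f_1)\le\varepsilon/2$ while $\Delta_x(f_x)\ge\varepsilon$. Hence $\max_{[0,1]}|g|\ge\varepsilon/4$. Since $x\ge h$, the ladder inequalities give

$$|g|\le\delta:=2\{2/(N\varepsilon)\}^{1/2}\qquad\text{on }[0,h].$$

Let $n=\lfloor\nu\rfloor-2$, and let $P$ interpolate $g$ at the points $ih/n$, $0\le i\le n$. Lagrange's formula gives, on $[0,1]$,

$$|P|\le\delta\,(n/h)^n\,\frac{2^n}{n!}\le\delta(2e/h)^n\le\delta\,\varepsilon_N^{-n}=o(\varepsilon_N).$$

Hermite's contour integral for the remainder [Trefethen (2013), Chapter 11] gives, on $[0,1]$,

$$|g-P|\le\frac{2\rho}{\rho-1}(\rho-h)^{-n-1}.$$

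Since $nh\to0$, the right side is at most $C_2\varepsilon_N$ for large $N$, where $C_2$ depends only on $\rho$. This is a contradiction if $K>4C_2$. □

In both examples two witnesses give the right order. Our last result shows that no fixed number of witnesses suffices in general.

Call a normal model *semialgebraic of finite dimension* if the following hold.

- The sets $X\subset\mathbb R$ and $\Theta$ are compact and semialgebraic, that is, defined by finitely many polynomial equations and inequalities.
- The mean vector $\eta_x(\theta)$ is a continuous semialgebraic function of $(x,\theta)$.
- The functions $x\mapsto\eta_x(\theta)$, $\theta\in\Theta$, span a linear space of finite dimension.

**Theorem 5.** *Consider a normal model that is semialgebraic of finite dimension, with the usual order on $X$ or with no constraint.*

(i) *The limit $\alpha=\lim_{N\to\infty}\log(1+R_N^*)/\log N$ exists.*

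(ii) *If $X$ is finite, or if there is no order constraint, then $\alpha$ is rational.*

(iii) *There is such a model on the ordered set $X=\{-1\}\cup[0,1]\cup\{2\}$ for which*

$$\alpha=\frac{2\sqrt2}{855+2\sqrt2}.$$

*On each component of $X$, its means are polynomials with integer coefficients.*

*Proof.* By Corollary 2, we may replace $R_N^*$ by $V_N$. We use two standard facts [Bochnak, Coste and Roy (1998)]. Suprema and infima of bounded semialgebraic functions over semialgebraic sets are semialgebraic in the remaining variables. A positive semialgebraic function of $N$ is asymptotic to $cN^q$ with $c>0$ and $q$ rational.

(i) Given $w_1,\dots,w_K\in\Theta$ and $e_1,\dots,e_K\in X$ with $e_K=\max X$, let $S(x)=\{w_k:e_k\ge x\}$. Define

$$V_N^{(K)}=\sup_{w,e}\ \inf_{x\in X}\ \frac{\max_{w\in S(x)}\Delta_x(w)}{N^{-1}+D_x(S(x))}. \tag{5.2}$$

This is semialgebraic in $N$, so $1+V_N^{(K)}\asymp N^{\alpha_K}$ with $\alpha_K$ rational. Taking $\theta_x$ to maximize $\Delta_x$ over $S(x)$ shows that $V_N^{(K)}\le V_N$.

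Conversely, fix $\varepsilon>0$ and a ladder of value $v$. Restrict it to a finite set that contains $\max X$ and has a point in $[x,x+\delta]$ for every $x\in X$. Apply Lemma 2 with $\kappa=N^\varepsilon$, and add the last job to $W$. By (3.3), for large $N$ the size of $W$ is at most a number $K$ depending only on $d$ and $\varepsilon$.

In (5.2), use the jobs of $W$ as the $e_k$ and their witnesses as the $w_k$. At a job $i$ of the finite set, (3.2) shows that the numerator is at least $(v/\kappa-1)c_i/K$. The denominator is at most $4c_i$. At any other $x$, the set $S(x)$ is that of the next job of the finite set. Letting $\delta\to0$ and using uniform continuity, we obtain

$$V_N^{(K)}\ge\frac{N^{-\varepsilon}V_N-1}{4K}.$$

All limit points of $\log(1+V_N)/\log N$ therefore lie in $[\alpha_K,\alpha_K+\varepsilon]$. Since $\varepsilon$ is arbitrary, the limit exists.

(ii) If $X$ is finite, $V_N$ is itself semialgebraic. If there is no constraint, let $V_N'$ be (5.2) with $K=d$ and every $e_k=\max X$. Then $V_N'$ is semialgebraic and $V_N'\le V_N$.

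Given a ladder, apply the construction preceding (2.5) to its set of witnesses. It yields witnesses $w_1,\dots,w_d$ with $\Delta_x(\theta_x)\le2d\max_k\Delta_x(w_k)$ for all $x$. Bounding the denominator as in (i), we obtain $V_N\le8dV_N'$.

(iii) This is Proposition 1 of the Appendix. □

In the model of part (iii), $\alpha_K<\alpha$ for every $K$, because $\alpha_K$ is rational. Every fixed number of witnesses in (5.2) thus misses the minimax regret by a power of $N$.

## APPENDIX

**A model with an irrational exponent.** The parameter is $\theta=(z,f,\iota)$. Here $z\in[0,1]$, $f$ is a polynomial of degree at most three with coefficients in $[-12,12]$, and $\iota\in\{0,1\}$. We require that $f=0$ when $\iota=1$. The mean vectors are

$$\begin{aligned}
\eta_{-1}(\theta)&=\big(-z^{285},\ z,\ z^{128}f(z^2),\ z^{125}f(z)\big),\\
\eta_x(\theta)&=\big(-z^{150}(x+z)^{56}f(x^2)^4f(x^4)^2,\ z^{120}f(x),\ 0,\ 0\big),\qquad 0\le x\le1,\\
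\eta_2(\theta)&=(-\iota,\ 0,\ 0,\ 0).
\end{aligned}\tag{A.1}$$

The best mean reward is always zero, so each gap is minus the first coordinate.

The gap of job $x$ is governed by the responses of the earlier jobs $x^2$ and $x^4$. Precision therefore propagates along the jobs $z^2,z,z^{1/2},\dots$ by a recursion of second order. Its characteristic roots are $1\pm\sqrt2$, and the exponent is determined by its bounded solution.

**Proposition 1.** *In the model* (A.1), *$V_N\asymp N^{r/(285+r)}$, where $r=2\sqrt2/3$.*

*Proof.* Below, $C$ and $c$ denote positive absolute constants. Put $D=45-r/2$. For $n\ge0$, let

$$u_n=2^{2-n},\qquad t_n=\frac D2-4u_n-\Big(1+\frac1{\sqrt2}\Big)(1-\sqrt2)^n.$$

Direct calculation gives

$$t_0=\tfrac{11}2-r>4,\qquad t_1+128=t_2+125=(285+r)/2. \tag{A.2}$$

For $n\ge2$, it also gives

$$t_n=2t_{n-1}+t_{n-2}+28u_n-D,$$

$$2t_{n-1}-t_n-t_{n-2}=4u_n+(2+\sqrt2)(1-\sqrt2)^{n-2}\ge u_n.$$

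For odd $n$, the last inequality holds because $\sqrt2(\sqrt2-1)^{n-3}\le\frac32\,2^{3-n}$. The sequence $(t_n)$ is concave and convergent, so it increases to $D/2$.

For $0<z\le1$, put $s_n=z^{u_n}$ and $a_n=z^{t_n}$. Then $s_1=z^2$, $s_2=z$ and $s_n^2=s_{n-1}$. The $a_n$ decrease to $a_\infty=z^{D/2}$, and $a_n\le z^4\le s_n$. For $n\ge2$,

$$a_n=z^{-D}s_n^{28}a_{n-1}^2a_{n-2}, \tag{A.3}$$

$$a_{n-1}^2\le s_na_na_{n-2}. \tag{A.4}$$

*Upper bound.* Consider a ladder of value $v\ge4$. Let $z$ be the first component of the witness of job $-1$. Then $z>0$ and

$$v\le Nz^{285}. \tag{A.5}$$

The witness of job $2$ has a positive gap, so its polynomial is zero.

Put $\delta=(z^{285}/v)^{1/2}$, so that $\delta\le z/2$. The ladder inequalities at job $-1$ show that every witness $(z',f,\iota)$ has $|z'-z|\le\delta$. Comparison with the witness of job $2$ gives

$$|z'^{128}f(z'^2)|\le2\delta,\qquad|z'^{125}f(z')|\le2\delta.$$

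Define

$$m_1=\delta z^{-128},\qquad m_2=\delta z^{-125},\qquad m_n=z^{-120}\{\Delta_{s_n}(\theta_{s_n})/v\}^{1/2}\quad(n\ge3).$$

The polynomials are uniformly Lipschitz, so every witness satisfies $|f(s_k)|\le Cm_k$ for $k=1,2$. For $k\ge3$, the same bound holds for the witness of every job $x\ge s_k$. This follows from the ladder inequalities at job $s_k$, again by comparison with the witness of job $2$.

Substituting these bounds into the gap of job $s_n$, and using $z\le s_n$, gives

$$m_n\le C_0\,v^{-1/2}z^{-45}s_n^{28}m_{n-1}^2m_{n-2},\qquad n\ge3,$$

with an absolute constant $C_0\ge1$. Write $v=z^{-r}e^{2w}$ and $m_n=a_ne^{y_n}$. By (A.2) and (A.3),

$$y_1=y_2=-w,\qquad y_n\le2y_{n-1}+y_{n-2}-w+\log C_0.$$

If $w>\log C_0$, then $y_n\to-\infty$ and $m_n\to0$. But every witness has gap at least $v/N$ at its own job, so $m_n\ge N^{-1/2}$ for $n\ge3$. Hence $v\le C_0^2z^{-r}$. Together with (A.5), this gives $v\le CN^{r/(285+r)}$.

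*Lower bound.* Put $z=N^{-1/(285+r)}$ and $v=z^{-r}$. All witnesses will have this value of $z$. Jobs $-1$ and $2$ receive the polynomial $0$, and $\iota=1$ only for job $2$. For $k\ge0$, let

$$B_k(y)=a_k(1-y/s_{k+1})(1-y/s_{k+2})^2.$$

Its coefficients are bounded by $8a_k/s_k\le8$.

Partition $[0,\frac12)$ into $X_2=[0,s_3/2)$ and $X_n=[s_n/2,s_{n+1}/2)$, $n\ge3$. For $x\in X_n$, take

$$f_x=B_{n-2}\pm\tfrac12B_{n-1},$$

with the plus sign exactly when $x\le s_n$. For $x\in[\frac12,1]$, take $f_x\equiv a_\infty$. We show that this ladder has value at least $cv$.

Let $x\in X_n$, and write

$$\xi=(x+z)/s_n\ge\tfrac12,\qquad\omega=|1-x/s_n|,\qquad\lambda=a_{n-2}/a_{n-1}.$$

Since $x^4<s_{n-1}/16$,

$$|f_x(x^4)|\ge\big\{(15/16)^3-\tfrac12\big\}a_{n-2}.$$

The two terms of $f_x(x^2)$ have the same sign. Also $x^2<s_n/4$ and $|1-x^2/s_{n-1}|\ge\omega$. Therefore

$$|f_x(x^2)|\ge c\,(a_{n-1}+\omega a_{n-2}).$$

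By (A.3),

$$T(x):=z^{-120}\{\Delta_x(\theta_x)/v\}^{1/2}=z^{-D}(x+z)^{28}f_x(x^2)^2|f_x(x^4)|\ge c\,\xi a_n(1+\lambda\omega)^2. \tag{A.6}$$

On the other hand, (A.4) gives

$$|B_{n-2}(x)|\le2\xi a_{n-2}\omega^2/s_n\le2\xi a_n\lambda^2\omega^2,\qquad|B_{n-1}(x)|\le a_{n-1}\omega\le a_n\lambda\omega.$$

Moreover, $|B_k(x)|\le a_n$ for $k\ge n$, and $a_\infty\le a_n$. It follows that

$$T(x)\ge ca_\infty\qquad\text{and}\qquad|f_{x'}(x)|\le CT(x)\quad\text{for all jobs } x'\ge x. \tag{A.7}$$

For $x\in[\frac12,1]$ we have $T(x)\ge cz^{-D}a_\infty^3=ca_\infty$, so (A.7) holds there as well.

For $x\in[0,1]$, the reward coordinate contributes at most $Cz^{300}\le C/N$ to $I_x$. Also $N^{-1}=z^{285+r}\le z^{240}a_\infty^2$. By (A.7), for all $x'\ge x$,

$$N^{-1}+I_x(\theta_x,\theta_{x'})\le Cz^{240}T(x)^2=C\Delta_x(\theta_x)/v.$$

It remains to check the two isolated jobs. At job $-1$ the gap is $z^{285}=v/N$. For every $k\ge0$ we have $|B_k(s_1)|\le a_1$ and $|B_k(s_2)|\le a_2$. By (A.2),

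$$z^{128}a_1=z^{125}a_2=N^{-1/2}.$$

Hence $I_{-1}\le C/N$ between any two witnesses, and the ratio at job $-1$ is at least $cv$. At job $2$ the ratio is $N\ge v$. Thus $V_N\ge cv=cN^{r/(285+r)}$. □
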